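# Approximating the metric Steiner problem for rigid graphs in the plane within a factor less than two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph with metric edge lengths and a set $T$ of terminals, we look for a shortest subgraph that contains $T$ and is generically rigid in the plane. Jordán, Kobayashi, Mahara and Makino introduced this problem and gave a 3-approximation algorithm. Their algorithm uses no vertex outside $T$, and they showed that such solutions cannot guarantee a factor better than 2.

We give a deterministic polynomial time algorithm with approximation factor $\frac32(1+\ln\frac43)+\varepsilon$, for every fixed $\varepsilon>0$. For small $\varepsilon$ this is less than $1.932$.

The algorithm rests on a structural result. An optimal solution can be replaced by rigid pieces, each responsible for a bounded number of terminals, at the loss of a factor $\frac32+\varepsilon$. The constant $\frac32$ is best possible, whereas for Steiner trees the corresponding constant is 1.

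We also confirm a conjecture of the same authors on the non-metric problem: for every count matroid with $k\ge2$, the Steiner problem is NP-hard with two terminals and unit lengths.

**Keywords:** Rigid graph; Steiner problem; Count matroid; Approximation algorithm

## 1 Introduction

Let $k\ge1$ and $l\le 2k-1$ be integers. A simple graph is *$(k,l)$-sparse* if no vertex set $X$ with $|X|\ge2$ induces more than $k|X|-l$ edges. A sparse graph with $n\ge2$ vertices and exactly $kn-l$ edges is *$(k,l)$-tight*. The sparse edge sets of a graph $G$ are the independent sets of the *count matroid* $\mathcal M_{k,l}(G)$. We call a graph *rigid* if it has a $(2,3)$-tight spanning subgraph. By Laman's theorem [9] this is the same as generic rigidity in the plane.

An instance of the *metric shortest $T$-rigid subgraph problem* consists of a complete graph $G=(V,E)$, a length function $w:E\to\mathbb R_+$ satisfying the triangle inequality, and a set $T\subseteq V$ of at least two terminals. The task is to find a rigid subgraph of minimum total length whose vertex set contains $T$. We denote this minimum by $OPT$. The metric is arbitrary: the plane enters only through the notion of rigidity.

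### 1.1 Previous work

Jordán, Kobayashi, Mahara and Makino [6] introduced the Steiner problem for count matroids, with the rigid case as the main example. They proved that the metric shortest $T$-rigid subgraph problem is NP-hard, and that it is polynomially solvable for fixed $|T|$. They also showed that a shortest rigid spanning subgraph of $G[T]$ has length at most $3\,OPT$, and that this length can be arbitrarily close to $2\,OPT$. We know of no published improvement on the factor 3. Related approximation algorithms for globally rigid graphs [7, 8] concern spanning subgraphs, so they do not have to select non-terminal vertices.

For the Steiner tree problem, which is the case $k=l=1$, the factor 2 was first beaten by Zelikovsky [12]. His relative greedy algorithm [13] later achieved $1+\ln2+\varepsilon$, and Byrka, Grandoni, Rothvoss and Sanità [2] achieved $\ln 4+\varepsilon$. These two algorithms rely on the fact, quantified by Borchers and Du [1], that a nearly optimal Steiner tree can be assembled from trees with boundedly many terminals.

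### 1.2 Motivation and new results

To get below the factor 2, an algorithm has to find useful non-terminal vertices. The Steiner tree methods do not apply directly, because a rigid graph need not have small separators along which it could be cut into pieces.

Our main result (Theorem 5.1) is a deterministic polynomial time algorithm for the metric shortest $T$-rigid subgraph problem with approximation factor
$$\tfrac32\left(1+\ln\tfrac43\right)+\varepsilon=1.9315\ldots+\varepsilon$$
for every fixed $\varepsilon>0$.

The key step is to determine how much is lost by building solutions from rigid pieces with boundedly many prescribed terminals. The analogue of the Borchers–Du theorem fails: as the bound grows, the worst-case loss tends to exactly $\frac32$ (Theorems 3.3 and 3.4). For the upper bound we discard the edges of an optimal solution and replace them by a thickened minimum spanning tree of its vertex set.

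We then apply Zelikovsky's relative greedy rule in the rigidity matroid. For this to give a factor below 2, the bound 3 on the starting solution is too weak. We improve it to 2 in Section 4, by a deletion process in the matroid. In Section 6 we prove the two-terminal hardness conjecture of [6] for general, non-metric instances.

## 2 Preliminary results

### 2.1 Rigid graphs

Let $r$ and $\mathrm{cl}$ denote rank and closure in $\mathcal M_{2,3}(G)$. The rank can be computed in polynomial time [10]. A graph on $n\ge2$ vertices is rigid if and only if its rank is $2n-3$. The closure of a rigid graph contains every edge on its vertex set. We shall use the following standard facts, see e.g. [5].

**Lemma 2.1.** *Let $H_1,H_2$ be rigid graphs with vertex sets $A_1,A_2$.*

*(i) If $|A_1\cap A_2|\ge2$, then $H_1\cup H_2$ is rigid.*

*(ii) If $|A_1\cap A_2|=1$, then $H_1\cup H_2$ together with an edge between $A_1-A_2$ and $A_2-A_1$ is rigid.*

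*(iii) If $A_1\cap A_2=\emptyset$, then $H_1\cup H_2$ together with three disjoint edges between $A_1$ and $A_2$ is rigid.*

A single edge is rigid. Hence (ii) shows that adding a new vertex of degree two preserves rigidity.

### 2.2 Covers

For $K\subseteq T$ with $|K|\ge2$, let $c(K)$ be the minimum length of a rigid subgraph of $G$ containing $K$.

**Theorem 2.2.** [6, Theorem 5.8] *For metric lengths and fixed $|K|$, a shortest rigid subgraph containing $K$ can be found in polynomial time.*

For a family $\mathcal K$ of such sets, let $E(\mathcal K)$ consist of the edges with both ends in a common member of $\mathcal K$. We call $\mathcal K$ an *$m$-cover* if its members have size at most $m$ and $(T,E(\mathcal K))$ is rigid. Its *cost* is $\sum_{K\in\mathcal K}c(K)$.

Let $g(\mathcal K)$ be the minimum length of an edge set $J$ of $G[T]$ for which $(T,E(\mathcal K)\cup J)$ is rigid. An optimal $J$ is a minimum length base of a contraction of $\mathcal M_{2,3}(G[T])$, so the greedy algorithm finds one.

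Let $E_\tau$ be the set of edges of $G[T]$ of length at most $\tau$. The greedy base has exactly $2|T|-3-r(E(\mathcal K)\cup E_\tau)$ edges longer than $\tau$. Therefore
$$g(\mathcal K)=\int_0^\infty\big(2|T|-3-r(E(\mathcal K)\cup E_\tau)\big)\,d\tau. \tag{1}$$

For the upper bounds in Sections 3 and 4 we fix an optimal solution $H$, which we may assume to be $(2,3)$-tight. We put $X=V(H)$ and $S=X-T$.

## 3 Covers by small sets

### 3.1 Thickening a spanning tree

Let $F$ be a minimum spanning tree of $G[X]$. Since $H$ is connected, $w(F)\le OPT$. For each $v\in X$ choose a shortest edge $vv^*$ of $F$ at $v$, and put $a(v)=w(vv^*)$. As $F$ is a minimum spanning tree,
$$a(v)=\min\{w(uv):u\in X-v\}. \tag{2}$$

Let $F'$ be a subtree of $F$, possibly a single vertex. Its *thickening* consists of the following edges:

- the edge $vv^*$, for every $v\in V(F')$;
- the edges $uv$, $uv^*$ and $u^*v$, for every $uv\in E(F')$, with loops omitted.

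**Lemma 3.1.** *The thickening of a subtree is rigid.*

*Proof.* The thickening of a single vertex is an edge. For a tree edge $uv$, the listed edges on $\{u,u^*,v,v^*\}$ form an edge, a triangle, or $K_4$ minus an edge. Each of these is rigid. The graphs belonging to two tree edges incident with $v$ share $v$ and $v^*$. Now apply Lemma 2.1(i) along the tree. $\square$

For $uv\in E(F)$ define
$$\psi(uv)=w(uv)+[v^*\ne u]\,\big(w(uv)+a(v)\big)+[u^*\ne v]\,\big(w(uv)+a(u)\big),$$
where a bracket is 1 if its condition holds and 0 otherwise. By the triangle inequality, the thickening of $F'$ has length at most
$$\psi(E(F'))+\sum_{v\in V(F'),\ vv^*\notin E(F')}a(v). \tag{3}$$

**Lemma 3.2.** $\psi(E(F))\le\frac32\,OPT$.

*Proof.* Collecting the terms at each vertex gives
$$\psi(E(F))=3w(F)+\sum_{v\in X}(d_F(v)-2)\,a(v)=\Lambda+\sum_{v\in X}(d_F(v)-1)\,a(v), \tag{4}$$
where $\Lambda=3w(F)-\sum_{v\in X}a(v)$. We show that $\Lambda\le OPT$ and that the last sum in (4) is at most $\Lambda/2$.

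For $\tau\ge0$, partition $X$ into the components of the graph formed by the edges of $G[X]$ of length at most $\tau$. Let $p_\tau$ be the number of classes and $s_\tau$ the number of singleton classes. The edges of $F$ longer than $\tau$ form a tree on the classes, so there are $p_\tau-1$ of them. By (2), $\{v\}$ is a class if and only if $a(v)>\tau$. Hence
$$\Lambda=\int_0^\infty\big(3(p_\tau-1)-s_\tau\big)\,d\tau .$$

A non-singleton class $P$ induces at most $2|P|-3$ edges of $H$. So the number of edges of $H$ between different classes is at least
$$2s_\tau+3(p_\tau-s_\tau)-3=3(p_\tau-1)-s_\tau .$$
All these edges are longer than $\tau$, and integration gives $\Lambda\le w(H)$.

Suppose that $p_\tau\ge2$. In the tree on the classes, the degrees decreased by one are non-negative and add up to $p_\tau-2$. Since $s_\tau\le p_\tau$, we obtain
$$\sum_{v:\,a(v)>\tau}(d_F(v)-1)\le p_\tau-2\le\tfrac12\big(3(p_\tau-1)-s_\tau\big).$$
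If $p_\tau=1$, the first and last expressions are both zero. Integration gives $\sum_v(d_F(v)-1)a(v)\le\Lambda/2$. $\square$

### 3.2 Cutting the tree

We now adapt the cutting argument of Borchers and Du [1]. Neighbouring rigid pieces have to share two terminals, so each cut requires two paths to the leaves.

**Theorem 3.3.** *Let $h\ge1$ be an integer and let $m=2^{h+1}+2$. Every metric instance has an $m$-cover of cost at most $(\frac32+\frac{20}{h})\,OPT$.*

*Proof.* Let $F_0$ be the smallest subtree of $F$ containing $T$. Attach a pendant copy to each terminal by an edge of length zero. Then split vertices, using further edges of length zero, until all degrees are at most three. Call the resulting tree $B$. Its leaves correspond bijectively to the terminals, and the copies of any vertex of $F_0$ form a subtree of $B$.

Root $B$ at a leaf. A *branch node* is a node with two children, which we call left and right. Its *level* is the number of branch nodes strictly above it.

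From a branch node $x$ consider two downward paths to leaves. The first goes left at $x$ and right at every later branch node. The second goes right at $x$ and left at every later branch node. They end in distinct terminals $t_x,t'_x$. Let $\lambda(x)$ be their total length. If $x$ is a copy of $v$, then the triangle inequality and (2) give
$$w(vt_x)+w(vt'_x)\le\lambda(x),\qquad a(v)\le\lambda(x). \tag{5}$$
Here $w(vv)=0$, and the second inequality holds because one of $t_x,t'_x$ differs from $v$.

The paths of the first kind are pairwise edge-disjoint, and so are those of the second kind. Thus $\sum_x\lambda(x)\le2w(F)$. Consequently, for some residue modulo $h$, the set $C$ of branch nodes whose level has this residue satisfies
$$\sum_{x\in C}\lambda(x)\le\frac{2w(F)}h. \tag{6}$$

Cut $B$ at every $x\in C$, separating the parent edge of $x$ from its two child edges. We obtain pieces $B_1,\dots,B_p$, and each $x\in C$ lies in two of them. A piece has one top node and at most $2^h$ bottom nodes. Each of these is a leaf of $B$ or a member of $C$.

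Let $K_i$ consist of the terminals whose leaves lie in $B_i$, together with $t_x,t'_x$ for all $x\in C\cap V(B_i)$. Then $2\le|K_i|\le m$, and the sets $K_i$ cover $T$. The sets of two neighbouring pieces share two terminals. By Lemma 2.1(i), the $K_i$ form an $m$-cover.

It remains to bound the cost. Contracting the auxiliary edges turns $B_i$ into a subtree $F_i$ of $F_0$, and the sets $E(F_i)$ partition $E(F_0)$. Start with the thickening of $F_i$. For each $x\in C\cap V(B_i)$, a copy of $v$ say, join each of $t_x,t'_x$ that is not yet present to $v$ and $v^*$. The result is a rigid graph containing $K_i$. By (5), the edges added for $x$ have length at most $2\lambda(x)+2a(v)\le4\lambda(x)$.

Next consider a term $a(v)$ in the bound (3) for $F_i$. There are two cases.

*Case 1. The vertex $v$ also lies in some $F_j$ with $j\ne i$.* Then $B_i$ contains a node $x\in C$ that is a copy of $v$. We charge $a(v)\le\lambda(x)$ to the pair $(B_i,x)$.

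*Case 2. The vertex $v$ lies only in $F_i$.* Then $vv^*\in E(F)-E(F_0)$, and we charge $a(v)\le\psi(vv^*)$ to this edge. The edge has only one end in $F_0$, so it is charged only once.

Each $x\in C$ thus accounts for at most $5\lambda(x)$ in each of its two pieces. By Lemma 3.2 and (6),
$$\sum_i c(K_i)\le\psi(E(F))+10\sum_{x\in C}\lambda(x)\le\Big(\frac32+\frac{20}h\Big)OPT. \qquad\square$$

### 3.3 The constant is best possible

**Theorem 3.4.** *For every $m\ge2$ and $\varepsilon>0$ there is a metric instance, with lengths in $\{1,2\}$, in which every $m$-cover has cost at least $(\frac32-\varepsilon)\,OPT$.*

*Proof.* Let $\Gamma$ be a $D$-regular graph of girth at least $m$. Such graphs exist for all $D\ge 3$ [3]. Put $T=E(\Gamma)$ and $V=T\cup V(\Gamma)$. Give length 1 to the pairs consisting of an edge of $\Gamma$ and one of its ends, and length 2 to all other pairs.

Take a $(2,3)$-tight graph on $V(\Gamma)$ and attach each terminal by its two edges of length 1. Since $|V(\Gamma)|=2|T|/D$, this shows that $OPT\le(2+8/D)|T|$.

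We claim that $c(K)\ge\frac32(2|K|-3)$ whenever $2\le|K|\le m$. Consider a rigid subgraph with vertex set $Y\supseteq K$.

- If $Y\subseteq T$, all its edges have length 2, and the bound holds.
- If $|Y|\ge2m$, its length is at least $4m-3\ge3|K|-2$.
- Otherwise $|K|+1\le|Y|<2m$, and its edges of length 1 form a forest. Its length is then at least $2(2|Y|-3)-(|Y|-1)\ge3|K|-2$.

This proves the claim. Every $m$-cover $\mathcal K$ satisfies
$$\sum_{K\in\mathcal K}(2|K|-3)\ge r(E(\mathcal K))=2|T|-3,$$
so its cost is at least $\frac32(2|T|-3)$. Now let $D$ tend to infinity. $\square$

## 4 Solutions without non-terminal vertices

**Theorem 4.1.** *In every metric instance, $G[T]$ has a rigid spanning subgraph of length at most $2\,OPT$. That is, $g(\emptyset)\le2\,OPT$.*

As in moat-growing arguments for Steiner trees (see e.g. [4]), we grow balls around the terminals and charge each edge $e$ of $H$ during a time interval of length $w(e)$. Here the start of that interval is determined by the rigidity matroid.

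For $\rho\ge0$ and $v\in S$ put
$$N_\rho(v)=\{t\in T:w(tv)\le\rho\},\qquad j_\rho(v)=\min\{2,|N_\rho(v)|\},$$
and let
$$\Phi_\rho=E_{2\rho}\cup\{tv:v\in S,\ t\in N_\rho(v)\}.$$
The set $N_\rho(v)$ is a clique of $E_{2\rho}$. So any two edges from $v$ to $N_\rho(v)$, together with $E_{2\rho}$, span all such edges. Hence
$$r(\Phi_\rho)\le r(E_{2\rho})+\sum_{v\in S}j_\rho(v). \tag{7}$$

An edge $e$ of a set $U\subseteq E(H)$ is *$\rho$-removable* if
$$e\in\mathrm{cl}\big((U-e)\cup\Phi_{\rho+w(e)}\big).$$

**Lemma 4.2.** *If $U\subseteq E(H)$ has no $\rho$-removable edge, then $|U|\le\sum_{v\in S}(2-j_\rho(v))$.*

*Proof.* An edge $e$ with an end in $T$ belongs to $\Phi_{w(e)}$, so it is removable. Thus all edges of $U$ lie within $S$. For such an edge $e=uv$ the triangle inequality gives
$$t\in N_\rho(v)\ \Longrightarrow\ tu\in\Phi_{\rho+w(e)}. \tag{8}$$

Let $S_i=\{v\in S:j_\rho(v)=i\}$. Suppose that $e=uv\in U$ and that $N_\rho(v)$ contains distinct terminals $t,t'$. Then the five other edges on $\{u,v,t,t'\}$ lie in $\Phi_{\rho+w(e)}$ and span $e$, a contradiction. So $U$ lies within $S_0\cup S_1$. We have to prove that $|U|\le2|S_0|+|S_1|$.

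For $v\in S_1$ let $t(v)$ be the unique element of $N_\rho(v)$. Let $U_0$ be the set of edges of $U$ within $S_0$. List the other edges of $U$ as $e_1,\dots,e_p$, in non-decreasing order of length. Put
$$Z_0=U_0\cup\{v\,t(v):v\in S_1\}.$$
To obtain $Z_i$ from $Z_{i-1}$, add $e_i$, and for each end $v\in S_1$ of $e_i$ add the edge from $t(v)$ to the other end of $e_i$. By (8) and the ordering, $Z_i-e_i\subseteq(U-e_i)\cup\Phi_{\rho+w(e_i)}$. Hence
$$e_i\notin\mathrm{cl}(Z_i-e_i). \tag{9}$$

Call $e_i$ *closing* if its ends are connected by $e_1,\dots,e_{i-1}$ after all vertices of $S_0$ are identified. The non-closing edges form a forest on at most $|S_1|+1$ vertices, so there are at most $|S_1|$ of them. Let $W$ be the edge set of $G[S_0]$.

**Claim 4.3.** *If $e_i$ is closing, then $e_i\in\mathrm{cl}((Z_i-e_i)\cup W)$.*

*Proof.* (of the Claim) For $v\in S_1$, let $P(v)$ be the vertex set of the component of $v$ in the graph on $S_1$ formed by those of $e_1,\dots,e_{i-1}$ that lie within $S_1$. Let $A(v)$ consist of

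- the vertices of $P(v)$,
- the terminals $t(x)$ with $x\in P(v)$, and
- the vertices of $S_0$ joined to $P(v)$ by one of $e_1,\dots,e_{i-1}$.

Then $A(v)$ induces a rigid subgraph of $Z_{i-1}$. Indeed, each earlier edge at a vertex $x\in P(v)$ lies in a triangle or a $K_4$ minus an edge that contains $x$ and $t(x)$. These graphs glue together by Lemma 2.1(i). If there is no such earlier edge, the subgraph is the edge $v\,t(v)$.

It suffices to find a rigid subgraph of $(Z_i-e_i)\cup W$ containing both ends of $e_i$.

First let $e_i=uv$ with $u\in S_0$ and $v\in S_1$. Since $e_i$ is closing, $A(v)$ contains a vertex $u'\in S_0$. If $u\in A(v)$, we are done. Otherwise attach $u$ to $A(v)$ by the edges $uu'$ and $u\,t(v)$.

Next let $e_i=vv'$ with $v,v'\in S_1$. If $P(v)=P(v')$, we are done. Otherwise put $A=A(v)$ and $A'=A(v')$, and note that $v\notin A'$ and $v'\notin A$. Since $e_i$ is closing, there are vertices $u\in A\cap S_0$ and $u'\in A'\cap S_0$. We apply Lemma 2.1 to $A$ and $A'$.

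- If $|A\cap A'|\ge2$, use (i).
- If $A\cap A'$ is a single vertex of $S_0$, use (ii) with the edge $t(v)\,v'$.
- If $A\cap A'$ is a single terminal, use (ii) with the edge $uu'$.
- If $A\cap A'=\emptyset$, use (iii) with the edges $v\,t(v')$, $t(v)\,v'$ and $uu'$. $\square$

Define $\kappa(Z)=r(Z)+r(W)-r(Z\cup W)$. By submodularity, $\kappa$ is non-decreasing. Moreover $\kappa(Z)\le r(W)\le2|S_0|$ for every $Z$. Since $U_0$ is an independent subset of $W$, we have $\kappa(Z_0)\ge\kappa(U_0)=|U_0|$.

If $e_i$ is closing, then (9) and the Claim give
$$\kappa(Z_i)=\kappa(Z_i-e_i)+1\ge\kappa(Z_{i-1})+1.$$
So there are at most $2|S_0|-|U_0|$ closing edges. Adding $U_0$ and the non-closing edges gives $|U|\le2|S_0|+|S_1|$. $\square$

*Proof.* (of Theorem 4.1) Start with $U=E(H)$. Let $\rho$ run through $0$ and the values $w(tv)$, $t\in T$, $v\in S$, in increasing order. At each value, delete $\rho$-removable edges from $U$, one at a time, as long as there are any. At the last value $j_\rho(v)=2$ for all $v\in S$, so by Lemma 4.2 every edge is eventually deleted. Let $s(e)$ be the value at which $e$ is deleted.

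Now fix an arbitrary $\rho\ge0$ and put
$$U_\rho=\{e\in E(H):s(e)>\rho\},\qquad D_\rho=\{e\in E(H):s(e)\le\rho<s(e)+w(e)\}.$$
The numbers $j_\rho(v)$ change only at the values used in the process. Hence Lemma 4.2 gives
$$|U_\rho|\le\sum_{v\in S}(2-j_\rho(v)). \tag{10}$$

An edge $e\in E(H)$ outside $U_\rho\cup D_\rho$ satisfies $s(e)+w(e)\le\rho$. It is therefore spanned by $\Phi_\rho$ and the edges deleted after it. Induction in reverse order of deletion shows that $\Phi_\rho\cup U_\rho\cup D_\rho$ spans $E(H)$. By (7) and (10),
$$2|T|+2|S|-3\le r(\Phi_\rho)+|U_\rho|+|D_\rho|\le r(E_{2\rho})+2|S|+|D_\rho|.$$
Substituting $\tau=2\rho$ in (1), we obtain
$$g(\emptyset)=2\int_0^\infty\big(2|T|-3-r(E_{2\rho})\big)\,d\rho\le2\int_0^\infty|D_\rho|\,d\rho=2w(H). \qquad\square$$

## 5 The approximation algorithm

Fix an integer $h\ge40$, and put $m=2^{h+1}+2$ and $\alpha=\frac32+\frac{20}h\le2$. The selection rule in Step 2, and the integral used to analyse it, come from the relative greedy algorithm [13].

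1. For every $K\subseteq T$ with $2\le|K|\le m$, compute a shortest rigid subgraph $Q_K$ containing $K$. Put $\mathcal K=\emptyset$.
2. While $g(\mathcal K)>0$, add to $\mathcal K$ a set $K$ that minimizes
$$\frac{c(K)}{g(\mathcal K)-g(\mathcal K+K)}$$
among the sets from Step 1 for which the denominator is positive.
3. Find a set $J$ of edges of length zero in $G[T]$ such that $(T,E(\mathcal K)\cup J)$ is rigid. Output the union $Q$ of $(T,J)$ and the graphs $Q_K$, $K\in\mathcal K$.

**Theorem 5.1.** *For every fixed $\varepsilon>0$, the metric shortest $T$-rigid subgraph problem has a deterministic polynomial time approximation algorithm with factor $\frac32(1+\ln\frac43)+\varepsilon$. In particular, it has a $1.932$-approximation algorithm.*

*Proof.* We first bound the ratio selected in Step 2.

**Claim 5.2.** *If $g(\mathcal K)>0$, then some set $K$ from Step 1 has a positive denominator and ratio at most $\min\{1,\ \alpha\,OPT/g(\mathcal K)\}$.*

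*Proof.* (of the Claim) Take an edge $tt'$ of positive length in an edge set attaining $g(\mathcal K)$. For $K=\{t,t'\}$ we have
$$c(K)\le w(tt')\le g(\mathcal K)-g(\mathcal K+K).$$
So the minimum ratio is at most 1.

By Theorem 3.3 there is an $m$-cover $\mathcal K^*$ of cost at most $\alpha\,OPT$. We have $g(\mathcal K\cup\mathcal K^*)=0$. Applying the submodularity of $r$ under the integral in (1), we get
$$g(\mathcal K)=g(\mathcal K)-g(\mathcal K\cup\mathcal K^*)\le\sum_{K\in\mathcal K^*}\big(g(\mathcal K)-g(\mathcal K+K)\big).$$
Hence one of the sets contributing a positive term has ratio at most $\alpha\,OPT/g(\mathcal K)$. $\square$

*Running time.* Step 1 takes polynomial time by Theorem 2.2, since $m$ is fixed. By (1), a set that decreases $g$ also increases $r(E(\mathcal K))$. So Step 2 has at most $2|T|-3$ iterations, each consisting of polynomially many greedy computations.

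*Feasibility.* Each $Q_K$ is rigid, so the closure of $E(Q)$ contains $E(\mathcal K)\cup J$. It therefore contains all edges of $G[T]$. By Lemma 2.1(i), $Q\cup G[T]$ is rigid. This graph has the same vertex set and rank as $Q$, so $Q$ is rigid.

*Length.* Let $K_1,\dots,K_p$ be the selected sets, and let $g_0>g_1>\dots>g_p=0$ be the successive values of $g$. By the Claim,
$$c(K_i)\le(g_{i-1}-g_i)\min\Big\{1,\frac{\alpha\,OPT}{g_{i-1}}\Big\}\le\int_{g_i}^{g_{i-1}}\min\Big\{1,\frac{\alpha\,OPT}{x}\Big\}\,dx .$$
Theorem 4.1 gives $g_0\le2\,OPT$. Therefore
$$w(Q)\le\int_0^{2\,OPT}\min\Big\{1,\frac{\alpha\,OPT}{x}\Big\}\,dx=\alpha\Big(1+\ln\frac2\alpha\Big)OPT .$$
As $h$ grows, the factor tends to $\frac32(1+\ln\frac43)=1.9315\ldots$ $\square$

If a $(2,3)$-tight solution is required, we can replace $Q$ by a tight spanning subgraph.

## 6 Concluding remarks

### 6.1 Two terminals

Our algorithm relies on the tractability of metric instances with few terminals. Without the metric assumption, the case $(k,l)=(2,3)$ is NP-hard for two terminals [6]. The authors of [6] conjectured the same for all counts with $k\ge2$. We prove this by adapting the counting in Stockmeyer's reduction for shortest circuits in transversal matroids (see [11]).

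**Theorem 6.1.** *Fix $k\ge2$ and $l\le2k-1$. Given a simple graph and two terminals, it is NP-hard to find a $(k,l)$-tight subgraph with the fewest edges that contains both terminals.*

*Proof.* We use two consequences of the minimality of a circuit $C$ of $\mathcal M_{k,l}$ in a simple graph: it has $k|V(C)|-l+1$ edges, and its minimum degree is at least $k+1$.

Delete an edge from a circuit of a large complete graph. This gives a fixed tight graph $G_0$ on $n_0>k$ vertices. Choose distinct vertices $c_1,\dots,c_k$ of $G_0$.

We reduce from the problem of deciding whether a graph $\Gamma$ has a clique of size $q$. Put $b=\binom q2$ and $\delta=b-q$. We may assume that $\delta\ge n_0$. Let $\Delta$ be a set of $\delta$ new vertices, and construct $G$ from $G_0$ as follows.

- Add the vertices of $R=V(\Gamma)\cup\Delta$, and join each of them to $c_1,\dots,c_{k-1}$.
- For each $xy\in E(\Gamma)$, add a path $P_{xy}$ on $\delta+2$ new vertices, and join it to $\Delta\cup\{x,y\}$ by a perfect matching.
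- Join every vertex of $P_{xy}$ to $c_1,\dots,c_{k-2}$. Join one end of the path also to $c_{k-1}$, and the other end to $c_k$.

Every path vertex has degree $k+1$, and $k(\delta+2)+1$ edges are incident with each path. The terminals are $c_k$ and a vertex $z\in\Delta$. They are not adjacent.

Let $C$ be a circuit of $G+zc_k$. It contains a path vertex, since $G_0$ is sparse and each vertex of $R$ has at most $k$ neighbours outside the paths. By the degree bound, $C$ contains all edges incident with any path that it meets. In particular it contains $c_1,\dots,c_k$.

Let $A\subseteq E(\Gamma)$ index the paths that $C$ meets. Counting edges gives
$$|C|\le k|V(C)|-l-|R\cap V(C)|+|A|+[zc_k\in C].$$
Since $R\cap V(C)\supseteq V(A)\cup\Delta$, it follows that
$$|A|-|V(A)|\ge\delta+1-[zc_k\in C]. \tag{11}$$

Suppose that $\Gamma$ has a $q$-clique. Consider the subgraph of $G$ induced by $V(G_0)$, $\Delta$, the vertices of the clique and the paths of its edges. It has $n=n_0+b(\delta+3)$ vertices and $kn-l$ edges. Every non-empty edge set $A$ of the clique satisfies $|A|-|V(A)|\le\delta$. By (11) the subgraph has no circuit, so it is tight.

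Suppose that $\Gamma$ has no $q$-clique, and consider a tight subgraph containing both terminals. Adding $zc_k$ creates a circuit through this edge, and (11) gives $|A|-|V(A)|\ge\delta$. This forces $|V(A)|\ge q$, with equality only if $A$ is a $q$-clique. Hence $|V(A)|\ge q+1$ and $|A|\ge b+1$. The subgraph thus has at least $(b+1)(\delta+3)>n$ vertices, and more than $kn-l$ edges. $\square$

### 6.2 Open problems

The exponent in our running time is very large, and we have not tried to optimize it. Theorem 3.4 shows that an analysis based on the cost of $m$-covers cannot give a factor below $\frac32$. Pieces that are flexible on their own, such as stars with non-terminal centres, are not subject to this bound and may lead to better algorithms.

Our proofs use the gluing properties of rigid graphs in the plane. We do not know whether Theorem 4.1 holds in dimension $d\ge3$, or whether a factor below 2 can be achieved there.
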